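\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[noadjust]{cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\title{\LARGE \bf Matching Bounds on the Tracking Error that Training Data Can Certify under Bounded Feedback Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known measures of data quality for learning-based tracking give sufficient conditions, and leave open whether a better learner could get more out of the same data. This paper derives a measure that is also necessary. We consider control-affine systems whose drift and input matrix lie in an arbitrary symmetric convex class of Lipschitz functions. We assume Gaussian measurement noise, known control directions, no redundant inputs and a known stabilizing feedback. The measure, called impulse gap, is the largest short-time integral of a model error that the data cannot detect. For every fixed data set and every plant in the inner half of the class, it bounds from below the error that any learner can certify for a controller of gain~$k$. For sufficiently large~$k$, horizon~$T$ and failure probability $\delta\le 1/(kT)$, a single learner attains this limit up to an additive term $\delta/k$ and a factor that is independent of the data and of the complexity of the class. If the sampling points can be chosen, the learner matches every adaptive exploration strategy in the same sense, up to a further signal-to-noise factor. Examples show that pointwise error bounds do not determine the limit, and that one redundant input can invalidate the result.
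\end{abstract}

\section{INTRODUCTION}
A controller built on a learned model can only be as good as its training data allows. Before it is deployed, one would like to know whether the data suffices for the required accuracy, and if it does not, which measurements to add. A conservative answer is of limited use, since it cannot tell poor data from a poor learning method or a loose analysis.

Lederer, Capone, Umlauft and Hirche~\cite{Lederer2021} raised this problem for Gaussian process (GP) models of an unknown drift and input gain. Their $\rho$-gap compares the local density of the data with a density that suffices for a Lyapunov function to decrease, and they propose performance-optimal exploration as future work. The measure was generalized in~\cite{Lederer2021b}, and vanishing tracking errors under growing data density were shown in~\cite{Lederer2023} for a known input vector. These results are sufficient conditions for particular controllers, and they rest on pointwise bounds for the model error.

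Converse results are available in other settings. Data informativity gives exact conditions for linear systems with noise-free data or bounded noise~\cite{Waarde2020,Huang2026}. Statistical lower bounds have been derived for finitely parameterized problems~\cite{He2026,Lee2026}, and task-optimal exploration has been developed for nonlinear systems with finitely many parameters under excitation conditions~\cite{Wagenmaker2023,Lee2024}. For a known input matrix, \cite{Koochakzadeh2026} obtains matching rates for Lyapunov violations on a constructed family of plants. To our knowledge, no result determines the tracking accuracy that a given data set supports when the drift and the input matrix are unknown and nonparametric.

The main contribution of this paper is such a result, up to constants and a small additive term. For controllers of bounded gain and under the assumptions of Section~\ref{sec:problem}, the best certifiable error is governed by one quantity, the impulse gap. The characterization holds for each data set and each plant away from the boundary of the model class. It requires no excitation, no identifiability and no bound on the complexity of the class. It covers the canonical form of~\cite{Lederer2021} as well as underactuated systems with a known stabilizing feedback. The same learner solves the exploration problem when states and inputs can be sampled directly and the noise is not small against the prior uncertainty. We also show that, under a GP posterior that concentrates on regular plants, the control law of~\cite{Lederer2021} is optimal up to a constant factor.

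The impulse gap is a modulus of continuity in the sense of Donoho~\cite{Donoho1994}. Such moduli govern the estimation of a prescribed linear functional, and they have been used for linear-fractional functionals~\cite{Juditsky2020} and for experiment design in kernel spaces~\cite{Mutny2022}. In control, however, the functional is not prescribed. It depends on the input that tracks the reference, which is an unknown signal, and a union bound over all candidate signals would cost their metric entropy. Our central step is to show that $O(\log(1/\delta))$ adaptively chosen candidates suffice, at only a constant loss in accuracy.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:residual} reduces the tracking error to a norm of the model residual. The impulse gap and the matching bounds are derived in Section~\ref{sec:main}. Section~\ref{sec:examples} gives two analytical examples, and Section~\ref{sec:conclusion} concludes.

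\section{PROBLEM STATEMENT}\label{sec:problem}
We consider the control-affine system\footnote{Notation: $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_\xi$ is the norm of $L^2(\xi)$. The symbols $c$, $C$, $C_0$, $C_1$, $k_0$ denote positive constants that depend only on $d_x$, $d_u$ and the number $L$ in Assumptions~\ref{as:class} and~\ref{as:dir}. The values of $c$ and $C$ may change between lines. All functions and learners are measurable.}
\begin{equation}\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^{d_x},\ u\in\mathbb R^{d_u}.
\end{equation}
The plant $\theta=(f,g)$ is unknown, and we write $\theta(z)=f(x)+g(x)u$ for $z=(x,u)$. The task is to track a reference $\bar x$ on $[0,T]$, $T\ge1$, starting from $x(0)=\bar x(0)$. The tracking error is $e=x-\bar x$, and $\mathbb T$ is the set of states within distance one of the reference curve.

\begin{assumption}\label{as:data}
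The data consists of measurements $y^{(n)}=\theta(z^{(n)})+\omega^{(n)}$ with independent noise $\omega^{(n)}\sim\mathcal N(0,s^2I)$ and known $s>0$. It is obtained in one of two ways.

\emph{Fixed data:} The points $z^{(1)},\dots,z^{(N)}$ are arbitrary and given.

\emph{Exploration:} The learner chooses at most $N$ points sequentially from a nonempty Borel set $\mathbb Z$ of state-input pairs, using all earlier measurements.
\end{assumption}

\begin{assumption}\label{as:class}
The plant lies in $\Theta=\hat\theta+\mathbb H$, where the prior model $\hat\theta$ and the convex set $\mathbb H=-\mathbb H$ of model errors are known. For some $L\ge1$ and all $\theta\in\Theta$, the functions $f$ and $g$ are bounded by $L$ and $L$-Lipschitz on $\mathbb T$. The same holds for $\dot{\bar x}$ on $[0,T]$. For exploration, $H=\sup_{h\in\mathbb H,z\in\mathbb Z}\|h(z)\|$ is finite.
\end{assumption}

\begin{assumption}\label{as:dir}
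An $L$-Lipschitz matrix $B(t)\in\mathbb R^{d_u\times d_x}$ with $\|B(t)\|\le1$ is known, such that $G_\theta(t)=B(t)g(\bar x(t))$ satisfies $G_\theta+G_\theta^T\succeq(2/L)I$ for all $\theta\in\Theta$.
\end{assumption}

Assumption~\ref{as:class} admits Lipschitz and H\"older balls, balls in reproducing kernel Hilbert spaces (RKHS) and parametric classes. Assumption~\ref{as:dir} is the multi-input form of knowing the sign of~$g$. It excludes redundant inputs, and it lets us define the ideal feedforward input
\begin{equation}
u_\theta=G_\theta^{-1}B\,\big(\dot{\bar x}-f(\bar x)\big).
\end{equation}
Since $\|G_\theta^{-1}\|\le L$ and $G_\theta$ is $2L^2$-Lipschitz, $u_\theta$ belongs to the set $\mathbb V$ of input signals that are bounded by $8L^5$ and $8L^5$-Lipschitz.

Unlimited feedback gain can make the error arbitrarily small without any data~\cite{Lederer2021}. The value of data must therefore be measured at a given gain.

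\begin{definition}
A causal controller $\pi$ has gain $k\ge1$ if there is a signal $v$, its nominal input, with $\|v(t)\|\le k$ and
\begin{equation}\label{eq:gain}
\|u(t)-v(t)\|\le k\sup_{\tau\le t}\|e(\tau)\|
\end{equation}
along every trajectory. Its error on the plant $\theta$ is $J(\pi,\theta)=\min\{1,\sup_{t\le T}\|e(t)\|\}$.
\end{definition}

The controller may be nonlinear, switching or adaptive, as long as it obeys~\eqref{eq:gain}. Closed-loop solutions are assumed to exist until $t=T$ or $\|e\|=1$, and $J$ refers to the worst one if they are not unique.

We call an interval $I\subset[0,T]$ of length at most $1/k$ a \emph{window}, and denote its right endpoint by $t_I$. The residual of an input signal $v$ and the window norm are
\begin{equation}
w_{\theta,v}=\theta(\bar x,v)-\dot{\bar x},\qquad
\|w\|_k=\sup_{\text{windows }I}\Big\|\int_I w\,dt\Big\|.
\end{equation}

\begin{assumption}\label{as:stab}
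A number $\Gamma$ and controllers $\pi_v$, $v\in\mathbb V$, of gain $k$ are known, such that $J(\pi_v,\theta)\le\Gamma\|w_{\theta,v}\|_k$ for all $\theta\in\Theta$.
\end{assumption}

This says that a stabilizing feedback is available. Lemma~\ref{lem:stab} shows that it holds automatically in the canonical form.

A \emph{learner} is a possibly randomized rule that maps the data to a controller $\pi$ of gain $k$ and a certificate $b\ge0$. It is \emph{$\delta$-valid} if
\begin{equation}
P_\theta\big(J(\pi,\theta)\le b\big)\ge1-\delta\qquad\text{for all }\theta\in\Theta.
\end{equation}
We write $\ell=\log(1/\delta)$ throughout. The problem is to find how small $b$ can be for a given plant and given data.

\section{TRACKING ERROR AND RESIDUAL}\label{sec:residual}
As in averaging theory~\cite{Khalil2002}, the closed loop responds to short-time integrals of the residual. The following lemmas make this precise in both directions.

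\begin{lemma}\label{lem:parts}
If the matrix function $F$ is $L_F$-Lipschitz, then for every window $I$,
\begin{equation}\label{eq:parts}
\Big\|\int_I Fw\,dt-F(t_I)\int_I w\,dt\Big\|\le\frac{L_F}{k}\|w\|_k .
\end{equation}
Under Assumptions~\ref{as:class} and~\ref{as:dir}, all $\theta\in\Theta$ and all bounded signals $v,v'$ satisfy
\begin{align}
\|w_{\theta,v}-w_{\theta,v'}\|_k&\le C\|v-v'\|_k,\label{eq:lip}\\
\|v-u_\theta\|_k&\le C\|w_{\theta,v}\|_k.\label{eq:inv}
\end{align}
\end{lemma}
\begin{proof}
Let $W$ be the primitive of $w$ that vanishes at the left end of $I$. Integration by parts shows that the left side of~\eqref{eq:parts} equals $\|\int_I\dot FW\,dt\|$, and $\|W\|\le\|w\|_k$ on $I$. This proves~\eqref{eq:parts}, and hence $\|Fw\|_k\le(\sup\|F\|+L_F)\|w\|_k$. It remains to apply this to $w_{\theta,v}-w_{\theta,v'}=g(\bar x)(v-v')$ and $v-u_\theta=G_\theta^{-1}Bw_{\theta,v}$.
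\end{proof}

\begin{lemma}\label{lem:nec}
Under Assumption~\ref{as:class}, every controller $\pi$ of gain $k$ with nominal input $v$ satisfies $\|w_{\theta,v}\|_k\le CJ(\pi,\theta)$ for all $\theta\in\Theta$.
\end{lemma}
\begin{proof}
If $J=1$, the claim follows from $\|w_{\theta,v}(t)\|\le3Lk$. Otherwise the state stays in $\mathbb T$, and
\[
\dot e-w_{\theta,v}=f(x)-f(\bar x)+(g(x)-g(\bar x))v+g(x)(u-v)
\]
has norm at most $3LkJ$. Integrating over a window gives $\|w_{\theta,v}\|_k\le(2+3L)J$.
\end{proof}

We say that~\eqref{eq:sys} is in \emph{canonical form} if the state consists of blocks $x_1,\dots,x_d\in\mathbb R^{d_u}$ with
\[
\dot x_i=x_{i+1}\ \ (i<d),\qquad \dot x_d=f_d(x)+g_d(x)u,
\]
the reference obeys $\dot{\bar x}_i=\bar x_{i+1}$ for $i<d$, and $g_d+g_d^T\succeq(2/L)I$ on $\mathbb T$, for all $\theta\in\Theta$. Then Assumption~\ref{as:dir} holds with $B$ selecting the last block. We use the filtered state $r=\sum_i\lambda_ie_i$ with $\lambda_i=\binom{d-1}{i-1}$.

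\begin{lemma}\label{lem:stab}
Let Assumptions~\ref{as:class} and~\ref{as:dir} hold and $k\ge k_0$.

(i) In the canonical form, $u=v-\kappa r$ with $\kappa=k/\|\lambda\|$ satisfies Assumption~\ref{as:stab} with $\Gamma=C$.

(ii) Suppose that $f,g$ have $L$-Lipschitz derivatives on $\mathbb T$, and that a known $K(t)$ with $\|K(t)\|\le k$ makes the transition matrix of $A_\theta=\partial_x\theta(\bar x,u_\theta)-g(\bar x)K$ obey $\|\Phi_\theta(t,\tau)\|\le a\exp(-(t-\tau)/a)$ for all $t\ge\tau$ and $\theta\in\Theta$. Then $u=v-Ke$ satisfies Assumption~\ref{as:stab} with $\Gamma$ depending only on $a,k,L,d_x,d_u$.
\end{lemma}
\begin{proof}
Both laws have gain $k$ if $k_0\ge8L^5$. Write $w=w_{\theta,v}$, and let $\dot\zeta=-k\zeta+w$, $\zeta(0)=0$. Split $[0,t]$ into windows of length $1/k$, counting backwards from $t$. On window $j\ge0$, the weight $\exp(-k(t-\tau))$ increases in $\tau$ and is at most $\exp(-j)$. By integration by parts, this window contributes at most $\exp(-j)\|w\|_k$ to $\zeta(t)$. Hence $\|\zeta(t)\|\le2\|w\|_k$. Let $\varepsilon(t)=\sup_{\tau\le t}\|e(\tau)\|$, considered until it reaches one.

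(i) We have $\dot r=-\kappa g_d(x)r+w_d+n$ with $\|n\|\le C\|e\|$. Thus $q=r-\zeta_d$ obeys
\[
\dot q=-\kappa g_d(x)q+(kI-\kappa g_d(x))\zeta_d+n.
\]
The first term makes $\|q\|$ decay at rate $\kappa/L$, so $\|r\|\le C\|w\|_k+C\varepsilon/k$. The error $e$ is the output of a fixed stable filter with input $r$ and zero initial state. Therefore $\varepsilon\le C\|w\|_k+C\varepsilon/k$, and the last term is absorbed for $k\ge k_0$.

(ii) We have $\dot e=A_\theta e+w+n$ with $\|n\|\le C(k\|e\|+\|v-u_\theta\|)\|e\|$. The difference $e-\zeta$ obeys the same linear system with input $(A_\theta+kI)\zeta+n$. Hence
\[
\varepsilon\le C'\big(\|w\|_k+\varepsilon^2+\varepsilon\sup\nolimits_t\|v-u_\theta\|\big),
\]
where $C'\ge1$ depends also on $a$ and $k$. Since $v-u_\theta$ is Lipschitz, averaging over a window of length $\tau\le1/k$ and using~\eqref{eq:inv} gives $\sup_t\|v-u_\theta\|\le C(\|w\|_k/\tau+\tau)$. So there is $w_0\in(0,1/(16C'^2)]$ such that $\|w\|_k\le w_0$ implies $C'\sup_t\|v-u_\theta\|\le1/4$. By continuity, $C'\varepsilon$ then stays below $1/4$, and $\varepsilon\le2C'\|w\|_k$. If $\|w\|_k>w_0$, then $J\le1\le\|w\|_k/w_0$.
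\end{proof}

Part (ii) allows underactuation and unmatched uncertainty. The reference may then be infeasible for the plant, which is measured by
\begin{equation}
\iota(\theta)=\|w_{\theta,u_\theta}\|_k .
\end{equation}
By Lemmas~\ref{lem:parts} and~\ref{lem:nec}, even a controller that knows $\theta$ has an error of at least $c\,\iota(\theta)$. For feasible references, and in particular in the canonical form, $\iota(\theta)=0$.

\section{PERFORMANCE LIMIT OF TRAINING DATA}\label{sec:main}

\subsection{Impulse Gap and Lower Bound}
We describe sampling points by a finite measure $\xi$. A fixed data set corresponds to the measure $\xi_{\mathbb D}$ that gives mass one to each sample.

\begin{definition}\label{def:gap}
The impulse gap of $\xi$ along an input signal $v$ is
\begin{equation}\label{eq:gap}
\rho(\xi,v)=\sup\big\{\|h(\bar x,v)\|_k:\ h\in\mathbb H,\ \|h\|_\xi^2\le s^2\ell\big\}.
\end{equation}
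For fixed data, let $\rho(v)=\rho(\xi_{\mathbb D},v)$. For exploration, let $\rho(v)$ be the infimum of $\rho(\xi,v)$ over all measures of mass $N$ on $\mathbb Z$. In both cases, the performance limit is
\begin{equation}
E(\theta)=\iota(\theta)+\rho(u_\theta).
\end{equation}
\end{definition}

The constraint in~\eqref{eq:gap} describes model errors that the data cannot detect at confidence $1-\delta$. The objective is the impulse that such an error exerts before the feedback reacts. Errors in $f$ and $g$ that cancel along $(\bar x,u_\theta)$ do not count, so the two functions need not be identifiable. For exploration, $\rho(u_\theta)$ is the gap of the best design for the true plant, which the learner does not know.

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:data}--\ref{as:dir} hold, $k\ge1$ and $\delta\le1/16$. For fixed data as well as for exploration, every $\delta$-valid learner satisfies
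\begin{equation}
P_\theta\big(b\ge cE(\theta)\big)\ge\tfrac12\qquad\text{for every }\theta\in\hat\theta+\tfrac12\mathbb H .
\end{equation}
\end{theorem}
\begin{proof}
We use a two-point change of measure, as in~\cite{Kaufmann2016}. Let $\xi$ be the expectation under $\theta$ of the counting measure of the sampled points. For fixed data, $\xi=\xi_{\mathbb D}$. For exploration, $\xi$ has mass at most $N$, and adding mass cannot increase the gap. In both cases $\rho(\xi,u_\theta)\ge\rho(u_\theta)$. Choose $h\in\mathbb H$ with $\|h\|_\xi^2\le s^2\ell$ and $\|h(\bar x,u_\theta)\|_k\ge\rho(u_\theta)/2$, and set $\theta'=\theta+h/2\in\Theta$.

Suppose that a controller with nominal input $v$ has error at most $b$ on both plants. By Lemma~\ref{lem:nec}, both residuals of $v$ have window norm at most $Cb$. Then $\|v-u_\theta\|_k\le Cb$ by~\eqref{eq:inv}, and~\eqref{eq:lip} yields
\[
\|w_{\theta,u_\theta}\|_k+\|w_{\theta',u_\theta}\|_k\le Cb.
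\]
The first term is $\iota(\theta)$, and the two residuals differ by $h(\bar x,u_\theta)/2$. Hence $b\ge cE(\theta)$, which fixes $c$.

Consequently, the event $\mathcal E=\{b<cE(\theta),\ J(\pi,\theta)\le b\}$ implies $J(\pi,\theta')>b$, so that $P_{\theta'}(\mathcal E)\le\delta$. By the chain rule, the Kullback--Leibler divergence between the laws of the learner's observations and outputs is
\[
\mathrm{KL}(P_\theta\|P_{\theta'})=\frac{\|h/2\|_\xi^2}{2s^2}\le\frac{\ell}{8}.
\]
The data processing inequality for the indicator of $\mathcal E$ gives $P_\theta(\mathcal E)\,\ell\le\ell/8+\log2$. Since $\ell\ge4\log2$, we get $P_\theta(\mathcal E)\le3/8$, and therefore $P_\theta(b<cE(\theta))\le3/8+\delta<1/2$.
\end{proof}

The proof uses validity only at $\theta$ and $\theta'$. Taking $b$ constant shows that the bound also concerns the actual error: no learner achieves $J\le\varepsilon$ with probability $1-\delta$ on all of $\Theta$ for any $\varepsilon<cE(\theta)$.

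\subsection{A Learner that Attains the Limit}
If $u_\theta$ were known, it would suffice to estimate the window integrals of its residual. These are linear functionals of the plant, to which the duality behind optimal recovery applies~\cite{Donoho1994}. We include its short proof.

\begin{lemma}\label{lem:dual}
Let Assumption~\ref{as:class} hold, $\mathbb H\subset L^2(\xi)$ and $v\in\mathbb V$. Let $\Lambda h$ be one coordinate of $\int_Ih(\bar x,v)\,dt$ for a window $I$. Then some $\psi\in L^2(\xi)$ satisfies
\begin{equation}\label{eq:dual}
\sup_{h\in\mathbb H}\Big|\Lambda h-\int\psi^Th\,d\xi\Big|+s\sqrt\ell\,\|\psi\|_\xi\le\rho(\xi,v).
\end{equation}
\end{lemma}
\begin{proof}
The function $\varphi(y)=\sup\{\Lambda h:h\in\mathbb H,\ \|h-y\|_\xi\le s\sqrt\ell\}$ on $L^2(\xi)$ is concave and bounded above. It is nonnegative near zero because $0\in\mathbb H$. Hence it has a supergradient $\psi$ at zero, and $\varphi(0)\le\rho(\xi,v)$. Given $h\in\mathbb H$, take $y=h-s\sqrt\ell\,\psi/\|\psi\|_\xi$, or $y=h$ if $\psi=0$. Then
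\[
\Lambda h\le\varphi(y)\le\varphi(0)+\int\psi^Th\,d\xi-s\sqrt\ell\,\|\psi\|_\xi .
\]
Applying this to $h$ and $-h$ proves the claim.
\end{proof}

The learner searches for $u_\theta$ by elimination. Let $k\ge k_0\ge16$ and $\delta\le1/(kT)$. Divide $[0,T]$ into $\lceil kT/\delta\rceil$ equal parts, and let $\mathbb I$ be the set of windows with endpoints on this grid, so that $|\mathbb I|\le4\delta^{-4}$. Every window differs from a grid window, or from the empty set, in a length of at most $2\delta/k$. Thus
\begin{equation}\label{eq:grid}
\|w\|_k\le\max_{I\in\mathbb I}\Big\|\int_Iw\,dt\Big\|+\frac{C\delta}{k}
\end{equation}
whenever $w$ is the residual of a signal in $\mathbb V$ or the difference of two signals in $\mathbb V$. Define
\[
Q(v)=\chi\Big(\rho(v)+\frac\delta k\Big),\qquad
\chi=\begin{cases}1&\text{for fixed data,}\\1+H/s&\text{for exploration.}\end{cases}
\]
The learner runs through the stages $i=m,m-1,\dots,1$, where $m=\lceil\ell\rceil+1$. Each stage consists of
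\[
M=\lceil(1+32L^4)^{d_u}\rceil+1
\]
rounds, and each round of stage $i$ receives the share $p_i=2^{-i}/M$ of the data. The shares add up to less than one, and the later stages receive the larger ones.

\begin{lemma}\label{lem:probe}
Let Assumptions~\ref{as:data} and~\ref{as:class} hold, with $N\ge\ell$ for exploration. Suppose that in each round a signal $v\in\mathbb V$ is chosen on the basis of the earlier rounds. Then one can compute estimates $R_I$ such that, for every $\theta\in\Theta$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:probe}
\Big\|R_I-\int_Iw_{\theta,v}\,dt\Big\|\le\eta:=C_02^iQ(v)
\end{equation}
holds for all $I\in\mathbb I$ in all rounds of all stages $i$.
\end{lemma}
\begin{proof}
With $h=\theta-\hat\theta$, we have $w_{\theta,v}=w_{\hat\theta,v}+h(\bar x,v)$. The first term is known, so it suffices to estimate the $d_x|\mathbb I|$ functionals $\Lambda h$. Set
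\[
\ell_i=\log\frac{4d_x|\mathbb I|}{\delta p_i}\le Ci\ell ,
\]
so that $\ell_i/(\ell p_i)\le Ci2^i\le C4^i$. We estimate each functional to within $C2^iQ(v)$ with conditional failure probability at most $2\exp(-\ell_i)$. Summed over all functionals and rounds, these probabilities are at most $\delta/2$.

\emph{Fixed data.} We split the measurements by Gaussian data fission~\cite{Leiner2023}. Index the rounds by $j$, and add an unused round so that their shares $\tilde p_j$ sum to one. Let $y$ stack all measurements, draw independent $n_j\sim\mathcal N(0,s^2I/\tilde p_j)$, and set
\[
y_j=y+n_j-\sum\nolimits_{j'}\tilde p_{j'}n_{j'} .
\]
These vectors are jointly Gaussian and uncorrelated. They are therefore independent data sets at the original points, with noise variances $s^2/\tilde p_j$. Round $j$ uses only $y_j$. With $\psi$ from Lemma~\ref{lem:dual}, it estimates $\Lambda h$ by
\[
\sum\nolimits_n\psi(z^{(n)})^T\big(y_j^{(n)}-\hat\theta(z^{(n)})\big).
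\]
Given the earlier rounds, this estimate is Gaussian. By~\eqref{eq:dual}, its bias is at most $\rho(v)$ and its variance is at most $\rho(v)^2/(\ell p_i)$. The Gaussian tail bound gives an error of at most $\rho(v)(1+\sqrt{2\ell_i/(\ell p_i)})\le C2^iQ(v)$ with the required probability.

\emph{Exploration.} We use the median of means~\cite{Nemirovski1983}. Choose $\xi$ of mass $N$ with $\rho(\xi,v)\le\rho(v)+\delta/k$. Take $q=\lceil8\ell_i\rceil$ independent batches, each at the points of a Poisson process with intensity $\alpha\xi$, where $\alpha=p_i/(10q)$. For one batch, the sum $\alpha^{-1}\sum\psi(z)^T(y-\hat\theta(z))$ has mean $\int\psi^Th\,d\xi$. By~\eqref{eq:dual}, its bias is at most $Q(v)$, and its variance is at most
\[
\frac{(s^2+H^2)\|\psi\|_\xi^2}{\alpha}\le\frac{Q(v)^2}{\ell\alpha}\le C4^iQ(v)^2 .
\]
By the inequalities of Chebyshev and Hoeffding, the median of the $q$ sums lies within two standard deviations of their mean, except with probability $\exp(-q/8)\le\exp(-\ell_i)$.

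The batch sizes do not depend on the chosen designs and can be drawn in advance. Their total is Poisson with mean at most $N/10$. By the Chernoff bound, it exceeds $N$ with probability at most $\exp(-1.3N)\le\delta/2$. In that case the learner gives up without sampling.

Finally, we round all estimates to multiples of $\delta/k$, which only changes $C_0$. The rounds then have countably many possible histories, so all later choices are measurable.
\end{proof}

We take $C_0$ so large that $\eta$ also exceeds the last term in~\eqref{eq:grid}. Let
\[
\mathbb A=\{A\in\mathbb R^{d_u\times d_u}:\ \|A\|\le L,\ A+A^T\succeq2L^{-3}I\}.
\]
This set contains every $G_\theta(t)^{-1}$, since $y=G_\theta x$ gives $y^TG_\theta^{-1}y\ge\|x\|^2/L\ge\|y\|^2/L^3$. The learner starts with the candidate set $\mathbb S=\mathbb V$ and performs the following steps in each round.
\begin{enumerate}
\item Choose $v\in\mathbb S$ with $Q(v)\le2\inf_{\mathbb S}Q$.
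\item Obtain $R_I$ and $\eta$ from Lemma~\ref{lem:probe}, and set
\[
\beta=\max_{I\in\mathbb I}\|R_I\|+2\eta,\qquad\gamma=L\eta+C_1\beta/k.
\]
\item Keep only those $u\in\mathbb S$ that satisfy, for all $I\in\mathbb I$,
\begin{equation}\label{eq:cut}
\min_{A\in\mathbb A}\Big\|\int_I(v-u)\,dt-AB(t_I)R_I\Big\|\le\gamma .
\end{equation}
\end{enumerate}
It returns $\pi_v$ and $b=\Gamma\beta$ from the last round. If it gives up or $\mathbb S$ becomes empty, it returns any controller and $b=1$.

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{as:data}--\ref{as:stab} hold, $k\ge k_0$ and $\delta\le1/(kT)$, with $N\ge\ell$ for exploration. For every $\theta\in\Theta$, this learner satisfies
\begin{equation}\label{eq:upper}
J(\pi,\theta)\le b\le C\Gamma\chi\Big(E(\theta)+\frac\delta k\Big)
\end{equation}
with probability at least $1-\delta$. In particular, it is $\delta$-valid.
\end{theorem}
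\begin{proof}
We work on the event of Lemma~\ref{lem:probe}. By~\eqref{eq:grid} and~\eqref{eq:probe}, every round satisfies
\begin{equation}\label{eq:beta}
\|w_{\theta,v}\|_k\le\beta\le\|w_{\theta,v}\|_k+3\eta .
\end{equation}

\emph{The ideal input is never removed.} Apply~\eqref{eq:parts} to both sides of $G_\theta(v-u_\theta)=Bw_{\theta,v}$. Together with~\eqref{eq:inv}, \eqref{eq:probe} and~\eqref{eq:beta}, this gives
\[
\Big\|G_\theta(t_I)\int_I(v-u_\theta)\,dt-B(t_I)R_I\Big\|\le\eta+\frac{C\beta}{k}.
\]
Multiplying by $G_\theta(t_I)^{-1}\in\mathbb A$ shows that $u_\theta$ satisfies~\eqref{eq:cut} for a suitable $C_1$. Hence $u_\theta\in\mathbb S$ at all times, and step~1 ensures $Q(v)\le2Q(u_\theta)$.

\emph{Each stage contracts the candidate set.} Let $\Delta_i=\sup_{u\in\mathbb S}\|u-u_\theta\|_k$ at the start of stage $i$. Throughout this stage, $\eta\le\bar\eta:=2C_02^iQ(u_\theta)$. By~\eqref{eq:lip} and~\eqref{eq:beta},
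\begin{equation}\label{eq:beta2}
\beta\le\iota(\theta)+C\Delta_i+3\bar\eta ,
\end{equation}
and therefore $\gamma\le\bar\gamma:=C(\bar\eta+\iota(\theta)+\Delta_i/k)$.

Fix $I\in\mathbb I$. Let $v_1,\dots,v_M$ be the signals chosen in the stage, and let $a_j$ be the value of $\|B(t_I)R_I\|$ in its $j$th round. By the definition of $\mathbb A$, every $u$ that survives round $j$ satisfies
\begin{equation}\label{eq:two}
L^{-3}a_j-\bar\gamma\le\Big\|\int_I(v_j-u)\,dt\Big\|\le La_j+\bar\gamma .
\end{equation}
The $M$ points $\int_I(v_j-u_\theta)\,dt$ lie in a ball of radius $\Delta_i$ in $\mathbb R^{d_u}$. By comparing volumes, two of them, with indices $j<j'$, are at distance at most $\Delta_i/(16L^4)$. Since $v_{j'}$ survived round $j$, the left inequality in~\eqref{eq:two} gives
\[
a_j\le\frac{\Delta_i}{16L}+L^3\bar\gamma .
\]
Now let $u$ survive the whole stage. The right inequality in~\eqref{eq:two}, applied to $u$ and to $u_\theta$, yields
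\[
\Big\|\int_I(u-u_\theta)\,dt\Big\|\le2La_j+2\bar\gamma\le\frac{\Delta_i}8+4L^4\bar\gamma .
\]
The index $j$ depends on $I$, but this bound does not. We take the maximum over $I$ and use~\eqref{eq:grid}. For $k\ge k_0$, the part of $4L^4\bar\gamma$ that contains $\Delta_i/k$ is at most $\Delta_i/8$, so
\begin{equation}\label{eq:rec}
\Delta_{i-1}\le\tfrac14\Delta_i+C\big(2^iQ(u_\theta)+\iota(\theta)\big).
\end{equation}

\emph{The errors of the stages are summable.} We have $\Delta_m\le C/k$ and $4^{1-m}\le\delta$. Iterating~\eqref{eq:rec} gives
\[
\Delta_1\le\frac{C\delta}k+C\sum_{i=2}^m4^{2-i}\big(2^iQ(u_\theta)+\iota(\theta)\big)\le C\big(Q(u_\theta)+\iota(\theta)\big).
\]
By~\eqref{eq:beta2}, the value of $\beta$ in the last round obeys the same bound. Finally, $J(\pi_v,\theta)\le\Gamma\beta$ by Assumption~\ref{as:stab} and~\eqref{eq:beta}.
\end{proof}

The proof works because the inputs interact across time only through terms of order $1/k$. On each window, the search for $u_\theta$ is thus a problem in $d_u$ dimensions, and the same $M$ candidates serve all windows at once. In the canonical form, Lemma~\ref{lem:stab}(i) removes both $\Gamma$ and $\iota$ from Theorems~\ref{th:lower} and~\ref{th:upper}.

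\begin{corollary}\label{cor:iff}
Consider the canonical form under Assumptions~\ref{as:data} and~\ref{as:class} with fixed data. Let $k\ge k_0$, $\delta\le1/(kT)$ and $\theta\in\hat\theta+\frac12\mathbb H$.

(i) If $\rho(\xi_{\mathbb D},u_\theta)+\delta/k\le c\varepsilon$, the above learner returns $b\le\varepsilon$ with probability at least $1-\delta$.

(ii) If $\rho(\xi_{\mathbb D},u_\theta)>C\varepsilon$, every $\delta$-valid learner returns $b>\varepsilon$ with probability at least $1/2$.
\end{corollary}

The constants do not depend on $N$, $T$, $k$, $s$, the sampling points or the complexity of $\mathbb H$. For a $T$-periodic reference, repeating $v$ extends the guarantee to all $t\ge0$ at the cost of a factor of two, because the proof of Lemma~\ref{lem:stab}(i) uses neither the horizon nor the continuity of $v$.

The conditions on $\delta$ are mild. By scaling $h$ in~\eqref{eq:gap}, replacing $\delta$ with $\delta^a$, $a\ge1$, increases the gap by at most $\sqrt a$. The additive term in~\eqref{eq:upper} can thus be reduced to $\delta^a/k$ at the cost of this factor. Likewise, a level $\delta>1/(kT)$ can be replaced by $1/(kT)$ at the cost of $\sqrt{\log(kT)/\ell}$. For exploration, the bounds match if $H/s$ is bounded. We do not claim optimality for nearly noise-free exploration.

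\subsection{Consequences for Gaussian Process Models}
In the setting of~\cite{Lederer2021}, the impulse gap has a closed form up to a factor $\sqrt2$.

\begin{corollary}\label{cor:gp}
Consider the single-input canonical form under Assumptions~\ref{as:data} and~\ref{as:class} with fixed data. Let $\mathbb H$, acting on the last state equation, be the unit ball of the RKHS of the continuous composite kernel $\mathcal K(z,z')=\mathcal K_f(x,x')+u\mathcal K_g(x,x')u'$ of~\cite{Umlauft2020}. Let $\mathcal K_N$ be the GP posterior covariance for the noise variance $s^2\ell$, let $z_\theta=(\bar x,u_\theta)$, and set
\[
\varsigma^2=\sup_{\text{windows }I}\int_I\int_I\mathcal K_N(z_\theta(t),z_\theta(t'))\,dt\,dt' .
\]
Then $\varsigma\le\rho(\xi_{\mathbb D},u_\theta)\le\sqrt2\,\varsigma$.
\end{corollary}
\begin{proof}
The squared norm $\|h\|_{\mathcal K}^2+\|h\|_{\xi_{\mathbb D}}^2/(s^2\ell)$ has the reproducing kernel $\mathcal K_N$. Hence the supremum of $\|h(z_\theta)\|_k$ over its unit ball is $\varsigma$. The feasible set in~\eqref{eq:gap} contains this ball and is contained in $\sqrt2$ times this ball.
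\end{proof}

With the corresponding posterior standard deviations $\sigma_f,\sigma_g$, the Cauchy--Schwarz inequality gives $\varsigma\le\max_t(\sigma_f(\bar x)+|u_\theta|\sigma_g(\bar x))/k$. The right side has the structure of the ultimate bound in~\cite{Lederer2021}. It discards two effects that $\varsigma$ retains: the correlation between the errors in $f$ and $g$, and the averaging of errors over time.

If the GP is taken as a Bayesian prior, no elimination is needed, and the way in which the data was collected is irrelevant.

\begin{theorem}\label{th:bayes}
Let the posterior law of $\theta$ be symmetric about its mean $\mu$, as it is for a GP. Let $\Theta$ be a convex, not necessarily symmetric, set of plants that satisfies the bounds in Assumptions~\ref{as:class}--\ref{as:stab} and has posterior probability at least $1-\delta_0$. Suppose that some controller of gain $k$ achieves $J\le\varepsilon$ with posterior probability at least $1-\delta$, where $\delta+\delta_0<1/2$. Then $\mu\in\Theta$, and $\pi_{u_\mu}$ achieves $J\le C\Gamma\varepsilon$ with posterior probability at least $1-\delta-\delta_0$.
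\end{theorem}
\begin{proof}
Let $\pi$ be that controller and $v$ its nominal input. The set $\Omega=\{\theta\in\Theta:J(\pi,\theta)\le\varepsilon\}$ has probability at least $1-\delta-\delta_0>1/2$, so it contains a pair $\mu\pm h$. Hence $\mu\in\Theta$. Lemmas~\ref{lem:parts} and~\ref{lem:nec} do not use the symmetry of $\Theta$, and they give $\|w_{\theta,v}\|_k\le C\varepsilon$ on $\Omega$. Averaging over the pair yields $\|w_{\mu,v}\|_k\le C\varepsilon$, so $\|v-u_\mu\|_k\le C\varepsilon$ by~\eqref{eq:inv}. By~\eqref{eq:lip}, $\|w_{\theta,u_\mu}\|_k\le C\varepsilon$ on $\Omega$, and Assumption~\ref{as:stab} completes the proof.
\end{proof}

In the single-input canonical form with $k\ge k_0$, this applies to the feedback linearizing law of~\cite{Lederer2021},
\[
u=\frac{\dot{\bar x}_d-k_cr-\sum_{i<d}\lambda_ie_{i+1}-\mu_f(x)}{\mu_g(x)},\qquad k_c=\frac{k}{2L\|\lambda\|},
\]
where $\mu_f,\mu_g$ are the posterior means of $f_d,g_d$. Indeed, on $\mathbb T$ this law equals $u_\mu-\kappa r$ plus a term bounded by $C\|e\|$, with $\kappa=k_c/\mu_g(x)\in[ck,\,k/(2\|\lambda\|)]$. It therefore has gain $k$, and the proof of Lemma~\ref{lem:stab}(i) applies unchanged.

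\section{ANALYTICAL EXAMPLES}\label{sec:examples}
Both examples use fixed data with $d_x=1$, $T=1$ and $\bar x(t)=t$. The gain $k\ge k_0$ and the noise level $s$ are held fixed.

\subsection{Pointwise Error Bounds Do Not Determine Performance}
Let $\dot x=f(x)+u$ with $\hat f=0$, and let $\mathbb H$ consist of the $1$-Lipschitz drifts bounded by a small number $\phi$. Take $\delta=\phi^2$. The pointwise counterpart of the gap is
\[
\rho_{\rm pt}(x)=\sup\{|h(x)|:h\in\mathbb H,\ \|h\|_{\xi_{\mathbb D}}^2\le s^2\ell\}.
\]
Without data, $\rho_{\rm pt}\equiv\phi$ and $\rho=\phi/k$.

Now add $N=\lfloor s^2\ell/(4\phi^3)\rfloor$ samples at $x^{(n)}=n/N$. A tent function of height $\phi$ and slope one, centered anywhere, has $\|h\|_{\xi_{\mathbb D}}^2\le(2\phi N+1)\phi^2\le s^2\ell$ for small $\phi$. Hence $\rho_{\rm pt}\equiv\phi$ is unchanged. On the other hand, a window contains at most $2N/k$ samples. Comparing its integral with a Riemann sum and using the Cauchy--Schwarz inequality gives, for small $\phi$,
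\[
\rho\le s\sqrt{\frac{2\ell}{kN}}+\frac{C}{kN}\le\frac{C\phi^{3/2}}{\sqrt k}.
\]
By Corollary~\ref{cor:iff}, the certifiable error drops to a fraction $O(\sqrt{k\phi})$ of its former value, which tends to zero with $\phi$. The data thus improves performance by an arbitrary factor without changing $\rho_{\rm pt}$ at any state. No criterion based on $\rho_{\rm pt}$ alone can be both necessary and sufficient.

\subsection{One Redundant Input Breaks the Characterization}
Under Assumption~\ref{as:dir}, Lemma~\ref{lem:parts} shows that $E(\theta)$ is within a constant factor of
\begin{equation}\label{eq:oracle}
\inf_v\big(\|w_{\theta,v}\|_k+\rho(\xi_{\mathbb D},v)\big).
\end{equation}
This expression also makes sense for redundant inputs, but it need not be attainable.

Let $d_u=2$, $n\ge(32k^2)^2$ and $\delta=n^{-2}$. Let $\varphi_i$ be the tent of height $1/n$ on the cell $[(i-1)/n,i/n]$, and consider
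\[
\dot x=1-\frac1{4n}+\Big(1+\frac{a_0}2\Big)u_1+\sum_{i=1}^na_i\varphi_i(x)\,u_2
\]
with unknown $a\in[-1,1]^{n+1}$. Assumption~\ref{as:class} holds with $L=2$, and the first input can provide stabilizing feedback. Take one sample at the peak of each tent, with $u_1=0$ and $u_2=ns/K$, where $K=64k^2$. After normalization, the measurements are $Y_i=a_i/K+\mathcal N(0,1)$.

Consider the plants with $a_0=0$ and $a_i=\pm1/2$, which lie in the inner half of the class. The input that equals $(0,2a_i)$ on cell $i$ has a residual with zero integral on every cell, and hence window norm at most $n^{-2}$. Its gap is at most $K\sqrt{n\ell}/(2n^2)$ by the Cauchy--Schwarz inequality. So~\eqref{eq:oracle} is $O(n^{-3/2}\sqrt{\log n})$. Nevertheless, every $\delta$-valid learner returns $b\ge c/(kn)$ with probability at least $3/4$ for one of these plants.

To see this, draw the signs independently and uniformly, and let $v$ be the learner's nominal input. The data does not depend on $a_0$. With probability at least $1-2\delta\ge7/8$, the certificate therefore holds for both $a_0=-1$ and $a_0=1$. Combining these two residuals with the weights $3/2$ and $-1/2$ eliminates $v_1$. Lemma~\ref{lem:nec} on the window $I=[0,1/k]$ then gives
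\[
\Big|\sum_{i=1}^na_ic_i-\frac1{4kn}\Big|\le Cb,\qquad c_i=\int_I\varphi_iv_2\,dt,
\]
where $|c_i|\le k/(2n^2)$. Given the data and the learner's randomness, the $a_i$ are independent with variances at most $1/4$. Their conditional means $\frac12\tanh(Y_i/(2K))$ have expected absolute value at most $1/K$. Hence
\[
\mathbb E\Big|\sum_{i=1}^na_ic_i\Big|\le\frac k{2n^2}\Big(\frac nK+\frac{\sqrt n}2\Big)\le\frac1{64kn}.
\]
By Markov's inequality, the sum is below $1/(8kn)$ in absolute value with probability at least $7/8$. So $b\ge c/(kn)$ with probability at least $3/4$ on average over the signs, and thus for some choice of them. Here the data suffices to verify a good input, but not to find one.

\section{CONCLUSION}\label{sec:conclusion}
For controllers of bounded gain and plants with known, non-redundant control directions and a known stabilizing feedback, the impulse gap characterizes the certifiable tracking error up to a constant factor and an additive term $\delta/k$. The characterization holds for each data set and each plant in the inner half of a symmetric convex class. With a signal-to-noise factor, it also determines what exploration can achieve. Our constants are large, and the number of rounds grows exponentially with the number of inputs, so the learner establishes attainability and is not meant for direct implementation. Efficient variants, and exploration in which states can only be reached along trajectories, remain open.

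\begin{thebibliography}{99}
\bibitem{Lederer2021} A. Lederer, A. Capone, J. Umlauft, and S. Hirche, ``How training data impacts performance in learning-based control,'' \emph{IEEE Control Systems Letters}, vol.~5, no.~3, 2021, arXiv:2005.12062.
\bibitem{Lederer2021b} A. Lederer, A. Capone, T. Beckers, J. Umlauft, and S. Hirche, ``The impact of data on the stability of learning-based control,'' in \emph{Learning for Dynamics and Control}, 2021, arXiv:2011.10596.
\bibitem{Lederer2023} A. Lederer, J. Umlauft, and S. Hirche, ``Episodic Gaussian process-based learning control with vanishing tracking errors,'' arXiv:2307.04415, 2023.
\bibitem{Waarde2020} H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, ``Data informativity: A new perspective on data-driven analysis and control,'' \emph{IEEE Trans. Automatic Control}, vol.~65, no.~11, 2020.
\bibitem{Huang2026} H. Huang, M. K. Camlibel, and H. J. van Waarde, ``A new noise model for data-driven control: Generalized Frobenius norm bounds,'' arXiv:2606.28557, 2026.
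\bibitem{He2026} J. He, F. Zhao, Y. Li, Y. Ju, F. D\"orfler, and H. Hjalmarsson, ``Fundamental limitations of data-driven control: A statistical decision perspective,'' arXiv:2608.01098, 2026.
\bibitem{Lee2026} B. D. Lee, A. Tsiamis, N. Matni, M. Morari, and J. Lygeros, ``The fragility of learning LQG controllers,'' arXiv:2604.24442, 2026.
\bibitem{Wagenmaker2023} A. Wagenmaker, G. Shi, and K. Jamieson, ``Optimal exploration for model-based RL in nonlinear systems,'' arXiv:2306.09210, 2023.
\bibitem{Lee2024} B. D. Lee, I. Ziemann, G. J. Pappas, and N. Matni, ``Active learning for control-oriented identification of nonlinear systems,'' arXiv:2404.09030, 2024.
\bibitem{Koochakzadeh2026} A. Koochakzadeh and J. G. Makin, ``Sharp sample complexity for Lyapunov-based control of unknown systems,'' arXiv:2612.00518, 2026.
\bibitem{Donoho1994} D. L. Donoho, ``Statistical estimation and optimal recovery,'' \emph{Annals of Statistics}, vol.~22, no.~1, 1994.
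\bibitem{Juditsky2020} A. Juditsky and A. Nemirovski, \emph{Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
\bibitem{Mutny2022} M. Mutn\'y and A. Krause, ``Experimental design for linear functionals in reproducing kernel Hilbert spaces,'' in \emph{Advances in Neural Information Processing Systems}, 2022.
\bibitem{Khalil2002} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Kaufmann2016} E. Kaufmann, O. Capp\'e, and A. Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Machine Learning Research}, vol.~17, 2016.
\bibitem{Leiner2023} J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, ``Data fission: Splitting a single data point,'' \emph{J. American Statistical Association}, published online 2023.
\bibitem{Nemirovski1983} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
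\bibitem{Umlauft2020} J. Umlauft and S. Hirche, ``Feedback linearization based on Gaussian processes with event-triggered online learning,'' \emph{IEEE Trans. Automatic Control}, vol.~65, no.~10, 2020.
\end{thebibliography}

\end{document}
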